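# A Constant-Factor RNC-Approximation for the Steiner Network Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Steiner network problem asks for a cheapest subgraph of an undirected multigraph that contains a prescribed number of edge-disjoint paths between every two vertices. For every fixed $\epsilon>0$ we give an $\mathcal{RNC}$-algorithm for this problem with approximation ratio $4+\epsilon$. The requirements are arbitrary, and the nonnegative edge costs may be given in binary. We also solve the cut relaxation within a factor $1+\epsilon$ in $\mathcal{RNC}$, which determines the optimum cost within a factor $2+\epsilon$.

## 1 Introduction

Prömel and Steger [19] showed that Steiner trees can be approximated within $5/3+\epsilon$ in $\mathcal{RNC}$, nearly matching the best sequential ratio of their time. (That ratio is now $1.288$ [13].) Their result raises the question of how much of network design can be approximated well in polylogarithmic time.

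The central test is the Steiner network problem, also called survivable network design, in which every pair of vertices has its own edge-connectivity requirement. Let $k$ be the largest requirement. Following Agrawal, Klein and Ravi [1], Goemans et al. [7] obtained the ratio $\mathcal O(\log k)$, using $k$ consecutive phases. Jain [9] obtained the ratio 2. His algorithm repeatedly computes a vertex of a linear program with exponentially many constraints, and each vertex is only guaranteed to fix one edge. The combinatorial version of Feldmann et al. [5] is sequential as well.

In polylogarithmic time, the ratio $2+\epsilon$ is known for $k=1$, see Coupette, Montaseri and Lenzen [3]. Parallel approximation schemes are known for explicit covering programs [17] and for the cut relaxation with uniform requirements [12]. For unrestricted requirements we know of no earlier $\mathcal{RNC}$-algorithm with even a polylogarithmic ratio.

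We obtain the ratio $4+\epsilon$ in $\mathcal{RNC}$, for every fixed $\epsilon>0$ and with no restriction on $k$. The proof has three parts.

- In Section 2 we solve the cut relaxation approximately. The main point is that a family of nearly most violated cuts, belonging to many pairs with different requirements, can be repaired by one minimum cost flow.
- In Section 3 we show that a random walk with polylogarithmically many steps reaches a point whose nearly tight constraints have full rank. The walk preserves the expected cost.
- In Section 4 we buy the edges whose value at such a point is at least about $1/4$. This reduces the maximum number of disjoint violated sets by a constant factor.

As in [19], the basic subroutine comes from the algebraic matching algorithms [11, 18]. Section 2 borrows the external vertex of Frank [6], the idea of isolating cuts [14], and the boosting of crude dual solutions, cf. Zuzic [22]. Section 3 is related to the walks of Lovett and Meka [15] and of Kannan and Narayanan [10], and it uses a version of the level-one inequality [20]. Section 4 starts from Jain's laminar families and token counting.

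## 2 Solving the Cut Relaxation

**Steiner Network Problem**
*Input:* An undirected multigraph $G=(V,E)$ with $n$ vertices and $m$ edges, costs $c:E\to\mathbb N_0$, and a requirement $r_p\in\mathbb N_0$ for every pair $p$ of vertices.
*Output:* A cheapest $F\subseteq E$ that contains $r_p$ edge-disjoint paths between the two vertices of every pair $p$.

We assume that $E$ is feasible and $\emptyset$ is not, and we ignore pairs with $r_p=0$. A set *separates* a pair if it contains exactly one of its vertices. Let $f(S)$ be the largest requirement separated by $S$, or 0 if there is none. We write $\partial S$ for the set of edges leaving $S$, and $x(Y,Z)$ for the total value of the edges between $Y$ and $Z$. The cut relaxation is

$$lp=\min\{c\cdot x\mid x\in P\},\qquad P=\{x\in[0,1]^E\mid x(\partial S)\ge f(S)\text{ for all }S\subseteq V\}.$$

Throughout, $0<\epsilon\le1$. We may assume that the costs are positive integers of size $\mathcal O(m^3/\epsilon^2)$. Indeed, let $c_0$ be least such that the edges of cost at most $c_0$ are feasible. The case $c_0=0$ is trivial, and $c_0\le lp\le mc_0$. An optimal $x$ has total value at most $\epsilon/m$ on the edges of cost above $m^2c_0/\epsilon$. We delete these edges. To compensate, it suffices to raise $x$ by $\epsilon/m$, capped at 1, on the edges of cost at most $c_0$. We then round all costs up to positive multiples of $\epsilon c_0/m$. Altogether $lp$ grows by a factor of at most $1+2\epsilon$.

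Besides the standard $\mathcal{NC}$-algorithms for shortest paths and linear algebra, we use the following results.

**Fact 1.** *(i)* [11, 18] *Maximum flows and minimum cost flows with polynomially bounded integer data can be computed in $\mathcal{RNC}$. Hence so can minimum cuts and optimal potentials.*

*(ii)* [4] *Let a monotone submodular function on $n$ elements take values in $\{0,\dots,U\}$. A set of maximum value, of expected size $\mathcal O(\log U)$ times the smallest possible, can be found in $\log^{\mathcal O(1)}(nU)$ parallel rounds of polynomially many evaluations.*

*(iii)* [16] *A graph with maximum degree less than $L$ can be $L$-colored in $\mathcal{NC}$.* □

By repetition, every randomized subroutine fails with at most a prescribed inverse polynomial probability. We do not mention these failures again.

Order the pairs by nonincreasing requirement. The *witness* of a set $S$ with $f(S)>0$ is the first pair that $S$ separates. We write it as $p=(s_p,t_p)$ with $s_p\in S$. If $S$ and $T$ have witnesses $p$ and $q$, we say that $S$ *precedes* $T$ if $s_p\in T$ and $t_q\notin S$.

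**Fact 2.** *For $S$ and $T$ with witnesses $p$ and $q$, one of the following holds.*

*($\cap$) One of the sets precedes the other. Then $S\cap T$ and $S\cup T$ separate $p$ and $q$ in some order.*

*($\setminus$) The sets $S\setminus T$ and $T\setminus S$ separate $p$ and $q$ in some order.*

*Proof.* If $p$ and $q$ are the same pair, equal orientations give ($\cap$) and opposite ones give ($\setminus$). Otherwise let $p$ come first, so that $T$ does not separate $p$. If $T$ contains $p$, we have ($\cap$) for $t_q\notin S$ and ($\setminus$) for $t_q\in S$. If $T$ avoids $p$, we have ($\cap$) for $s_q\in S$ and ($\setminus$) for $s_q\notin S$. □

Add a new vertex $o$. Let $d$ be the cut function of any nonnegative capacities on $V\cup\{o\}$, and put $h(S)=f(S)-d(S)$ for $S\subseteq V$. We have

$$d(S\cap T)+d(S\cup T)\le d(S)+d(T),$$
$$d(S\setminus T)+d(T\setminus S)\le d(S)+d(T)-2d(S\cap T,o). \tag{1}$$

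So $h$ is *skew-supermodular*: $h(S)+h(T)$ is at most $h(S\cap T)+h(S\cup T)$ or at most $h(S\setminus T)+h(T\setminus S)$. (For a set without a witness the first inequality holds.) Given a number $M$, we call $M-h(S)$ the *gap* of $S$.

**Lemma 3.** *Let $M>\sigma>0$, and let $\mathcal R$ be a nonempty family of sets of gap at most $\sigma$. Assume that no subset of $\bigcup\mathcal R$ has negative gap, and that one of the following holds.*

*(i) All members contain a vertex $a$ with $2d(a,o)>3\sigma$.*

*(ii) No two disjoint subsets of $\bigcup\mathcal R$ both have gap at most $3\sigma$.*

*Then $\mathcal R$ can be sorted so that every member precedes all later ones. In particular, the members have a common vertex.*

*Proof.* By (1), either assumption excludes ($\setminus$) for two members. So of any two members one precedes the other.

Consider only the pairs that are witnesses of members. The *word* of a member $S$ has one letter for each such pair, in order, up to the witness of $S$. The letter is the number of vertices of the pair that lie in $S$. Sort the words lexicographically. Let $S$ come before $T$, with witnesses $p$ and $q$.

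If the words are equal, then $p=q$ with the same orientation, and we are done. Otherwise let $w$ be the first pair at which they differ. If $w=p$ then $t_p\in T$, and if $w=q$ then $s_q\notin S$. In both cases $T$ does not precede $S$, so $S$ precedes $T$.

In the remaining case $w$ lies in $Y=T\setminus S$. Let $U$ be a member with witness $w$. Then $S$ precedes $U$ and $U$ precedes $T$, so $s_p\in U$ and $t_q\notin U$. Suppose that $S$ does not precede $T$. Then $s_q\in S$, $t_p\notin T$, and $S\setminus T$ separates $p$ or $q$. Consider the following three sets:

- if $s_q\notin U$, the sets $(S\cap T)\setminus U$, $\;U\setminus(S\cap T)$ and $S\cup T$;
- if $t_p\in U$, the sets $U\setminus(S\cup T)$, $\;(S\cup T)\setminus U$ and $S\cap T$;
- otherwise, the sets $S\setminus T$, $\;Y\setminus U$ and $U\setminus Y$. Here the last set separates both $p$ and $q$.

In each case the three sets separate $p,q,w$ in some order, and the first two are disjoint. By two applications of (1), their gaps sum to at most $3\sigma-2d(S\cap T\cap U,o)$. This contradicts (i) as well as (ii).

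Finally, if $p$ is the witness of the first member, then $s_p$ lies in all members. □

The next two lemmas share the following setting. We have capacities $X\in[0,1]^E$ with $f(S)-X(\partial S)\le\Delta$ for all $S$, and a set $A\subseteq V$ of *anchors*. Every anchor is joined to $o$ with capacity $\mu$, so that

$$h(S)=f(S)-X(\partial S)-\mu|S\cap A|.$$

Let $L=\lceil\Delta/\mu\rceil$ and $0<\sigma\le\mu/(6L)$. Let $M\ge2\mu$ be an upper bound on $h$.

**Lemma 4.** *For an anchor $a$, polynomially many parallel minimum cut computations and one minimum cost flow yield a vector $0\le y^a\le 1-X$ and a function $\pi_a:V\to\mathbb R_{\ge0}$ with the following properties.*

*(i) Every $S\ni a$ satisfies $h(S)-y^a(\partial S)\le M-\sigma$.*

*(ii) Every nonempty set $S_{a,t}=\{v\mid\pi_a(v)>t\}$, $t\ge0$, contains $a$ and has gap at most $\sigma$.*

*(iii) With $D_{a,e}=(|\pi_a(u)-\pi_a(v)|-c_e)^+$ for $e=uv$,*
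$$c\cdot y^a\le\int_0^\infty h(S_{a,t})\,dt-\sum_e(1-X_e)D_{a,e}.$$

*Proof.* For every oriented pair $q$ and all vertices $u,v$, minimize $d$ over the sets that contain $a,s_q,u$ and avoid $t_q,v,o$. Keep the minimizer if it exists and has gap at most $\sigma$. If nothing is kept, take $y^a=0$ and $\pi_a=0$. Otherwise sort the kept sets by Lemma 3(i) as $S_1,\dots,S_N$. Let $S_i$ have witness $(s_i,t_i)$ with requirement $r_i$.

Call $(S,i)$ *admissible* if $S$ contains $a,s_1,\dots,s_i$ and avoids $t_i,\dots,t_N$. We claim that every $S\ni a$ of gap at most $\sigma$ has an admissible index $i$ with $r_i\ge f(S)$.

Let $q$ be the witness of $S$. Let $j$ be the last index with $t_j\in S$, and $j'$ the first index with $s_{j'}\notin S$. The choice $q$, $u=t_j$, $v=s_{j'}$ produced a kept set $S_i$ with $r_i\ge r_q$. (If an index does not exist, take $u=s_q$ or $v=t_q$ instead.) As $t_j\in S_i$ and $s_{j'}\notin S_i$, the order forces $j<i<j'$. This proves the claim.

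Put $b_i=r_i-M+\sigma$ and $b_0=b_{N+1}=0$. Add nodes $w_1,\dots,w_{N+1}$, where $w_i$ has supply $b_i-b_{i-1}$. Add free arcs of infinite capacity
$$w_{i+1}\to w_i,\qquad w_i\to s_i,\qquad t_i\to w_{i+1},\qquad w_1\to a,\qquad o\to w_{N+1}.$$
A node set left by none of these arcs either has supply 0, or corresponds to an admissible $(S,i)$ and has supply $b_i$. So after raising $X$ by $y$, the supplies can be routed if and only if $d(S)+y(\partial S)\ge b_i$ for all admissible $(S,i)$. This holds for $y=1-X$, as $E$ is feasible. Let $y^a$ be the cheapest such $y$. It is given by a minimum cost flow, and the claim yields (i).

Take an optimal potential $\pi$. No infinite arc leaves any of its upper level sets. By duality, $c\cdot y^a$ equals the integral of supply minus $d$ over these level sets, less $\sum_{e=uv}(1-X_e)(|\pi(u)-\pi(v)|-c_e)^+$. Contract the intervals of levels on which the integrand is not positive. This does not decrease the expression. Each remaining level set is an admissible $(S,i)$ with $0<b_i-d(S)\le h(S)$. Shifting the levels to start at 0 gives (ii) and (iii). □

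The flows of different anchors may overlap heavily. Nevertheless, a large total cost can be certified.

**Lemma 5.** *From the functions $\pi_a$ one can compute, with polynomially many parallel minimum cuts, an inequality $\alpha\cdot x\ge b$ that is valid for $P$ and satisfies*
$$0\le\alpha\le2c,\qquad b-\alpha\cdot X\ge\frac1L\sum_{a\in A}c\cdot y^a.$$

*Proof.* Two anchors *conflict* if some set of gap at most $6\sigma$ contains both. Take at most $L$ sets of gap at most $6\sigma$ that contain $a$, and unite them one by one. By (1), case ($\setminus$) never occurs. So the union has gap at most $6L\sigma\le\mu$. It therefore has $h>0$ and contains fewer than $L$ anchors. Hence the conflict graph has degree less than $L$. By Fact 1(iii) we find a conflict-free set $A'$ that carries at least a $1/L$ fraction of the total cost.

Fix a level, and let $S_a$, $a\in A'$, be the nonempty level sets. Let $S_a$ have witness $(s_a,t_a)$ with requirement $r_a$. Put $S_a^\circ=S_a\setminus\bigcup_{a'\ne a}S_{a'}$. Checking each edge shows that $\sum d(S_a^\circ)\le\sum d(S_a)$. We claim that

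$$\sum f(S_a^\circ)\ge\sum f(S_a). \tag{2}$$

Call an oriented pair $(s,t)$ with requirement $r$ *good for* $a$ if some set $Y$ with $a,s\in Y$ and $t\notin Y$ has $d(Y)\le r-M+3\sigma$. An oriented pair is good for at most one anchor of $A'$, because the union of two such sets has gap at most $6\sigma$.

Call $a$ and $a'$ *partners* if $t_a\in S_{a'}$ and $t_{a'}\in S_a$. As there are no conflicts, $a'\notin S_a$, and the sets $S_a,S_{a'}$ are in case ($\setminus$). Hence $s_a\in S_{a'}$ implies that $a$ and $a'$ are partners. For an anchor without a partner, $S_a^\circ$ therefore still separates $(s_a,t_a)$.

Now let $a,a'$ be partners and $Y=S_{a'}\setminus S_a$. By (1), $d(Y)\le r_a-M+2\sigma$. So $(t_a,s_a)$ is good for $a'$, and partners are unique. Suppose that $t_a\in S_z$ for a third anchor $z$. We know that $s_z\notin Y$ and $s_a\notin S_z$.

- If $t_z\notin Y$, then $Y\cap S_z$ and $Y\cup S_z$ separate the witnesses of $S_a$ and $S_z$. The union has gap at most $3\sigma$, so $a'$ and $z$ conflict.
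- If $t_z\in Y$, then $r_z-M\le d(Y)$, and hence $d(S_z)\le r_a-M+3\sigma$. So $(t_a,s_a)$ is also good for $z$.

Both are impossible. Thus $S_{a'}^\circ$ separates the witness of $S_a$, and vice versa. This proves (2).

Integrate the valid inequalities $\sum_a x(\partial S_a^\circ)\ge\sum_a f(S_a^\circ)$ over all levels. By (2) and Lemma 4(iii), the result $\alpha'\cdot x\ge b'$ satisfies
$$b'-\alpha'\cdot X\ge\sum_{a\in A'}\Big(c\cdot y^a+\sum_e(1-X_e)D_{a,e}\Big).$$

It remains to bound $\alpha'$. For $w\in\mathbb R_{\ge0}^{A'}$, let $J(w)$ be the set of all $(a,t)$, $t\ge0$, such that $a$ is the only index with $w_a>t$. Then $\alpha'_{uv}$ is the measure of $J(\pi(u))\triangle J(\pi(v))$, where $\pi=(\pi_a)_{a\in A'}$. The set $J(w)$ is the interval between the two largest coordinates, labeled by the index of the largest. Changing every coordinate by at most $c_e$ changes it by measure at most $2c_e$. Changing one coordinate by $D$ changes it by measure at most $D$. Hence $\alpha'_e\le2c_e+\sum_aD_{a,e}$.

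Put $\alpha=\min(\alpha',2c)$ and $b=b'-\sum_e(\alpha'_e-\alpha_e)$. This inequality is valid because $x\le1$ on $P$, and it has the claimed violation. □

Anchors will be chosen by means of the following bound.

**Lemma 6.** *Let $h=f-d\le\Delta$, let $\vartheta\ge0$ and $0<\eta\le\Delta$, and suppose that there are at most $\nu$ disjoint sets with $h>\vartheta$. Then some set of $\mathcal O(\nu(\Delta/\eta)\log n)$ vertices meets all sets with $h>\vartheta+\eta$.*

*Proof.* Let $\sigma=\eta/(3\log_2n+3)$. We choose vertices in rounds and consider only sets that avoid the vertices chosen so far. Let $M>\vartheta+\eta$ be the maximum of $h$ on these sets. It suffices to lower $M$ by $\sigma$ with at most $\nu$ new vertices.

Call $C$ a *core* if $h(C)>\vartheta+\sigma$, no subset of $C$ has larger $h$, and no two disjoint subsets both have $h\ge h(C)-3\sigma$. Every set with $h\ge M-\sigma$ contains a core. To find one, alternately pass to a subset of maximum $h$ and to the smaller of two offending subsets. The second step occurs at most $\log_2 n$ times.

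Take a maximal family of disjoint cores. For each of its cores $C$, Lemma 3(ii), applied with $h(C)$ in place of $M$, gives a vertex common to all subsets with $h\ge h(C)-\sigma$. Choose these vertices.

Suppose that some set with $h\ge M-\sigma$ avoids them, and let $S$ be a minimal one. It meets a core $C$ of the family. By skew-supermodularity, $h(S\cap C)\ge h(C)-\sigma$ or $h(S\setminus C)\ge h(S)$. In the first case $S$ contains a chosen vertex. The second contradicts minimality. □

For the rest of this section let $\ell=\log(nm/\epsilon)$.

**Lemma 7.** *Let $x\in[0,1]^E$ have $\mathcal O(\ell)$-bit entries, and let $1\le B\le 2c(E)$. In randomized time $\ell^{\mathcal O(1)}$, with $(nm/\epsilon)^{\mathcal O(1)}$ processors, one finds either*

- *a point of $P$ of cost at most $c\cdot x+2\epsilon B$, or*
- *a valid inequality $\alpha\cdot x'\ge b$ with $0\le\alpha\le2c$ and $b-\alpha\cdot x\ge\tau B$, where $\tau=\epsilon/\ell^{\mathcal O(1)}$.*

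*Proof.* Start with $X=x$, and call $f(S)-X(\partial S)$ the *deficit* of $S$. A *phase* halves an upper bound $\Delta$ on the deficits by increasing $X$.

Let $\lambda=\lceil\log_2n\rceil+1$, $\eta=\Delta/(6\lambda)$ and $\mu=\eta/(C\ell^3)$, with a large constant $C$. Let $L=\lceil\Delta/\mu\rceil$ and $\sigma=\mu/(6L)$. We round $\eta,\mu,\sigma$ down to powers of two, so that all flow problems have polynomially bounded integer data after scaling. We construct sets $A_0=V,A_1,\dots,A_\lambda$ such that $A_j$ meets all sets of deficit above $3j\eta$ and $|A_{j+1}|\le|A_j|/2$. Then $A_\lambda=\emptyset$, and the phase is complete.

Use $A_j$ as the anchor set and put $M=\Delta$. While $M>(3j+1)\eta$, perform the following *round*. Apply Lemma 4 to all anchors in parallel, add the coordinatewise maximum of the $y^a$ to $X$, and lower $M$ by $\sigma$. Sets without an anchor have $h\le3j\eta$, so $M$ remains an upper bound on $h$.

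At the end, every set of deficit above $(3j+2)\eta$ contains at least $\eta/\mu$ anchors. By Lemma 6, the sets of deficit above $\vartheta=(3j+3)\eta$ can be met by $\mathcal O(\ell^2|A_j|\mu/\eta)$ vertices. A set $A$ meets them all if and only if it maximizes
$$\sum_p\min\{(r_p-\vartheta)^+,\ \text{maximum flow from }s_p\text{ to }A\cup\{t_p\}\},$$
where the sum is over oriented pairs. This function is monotone and submodular. So Fact 1(ii) yields $A_{j+1}$ if $C$ is large enough.

After $\mathcal O(\ell)$ phases, comprising at most $Q=\ell^{\mathcal O(1)}$ rounds, we have $\Delta\le\epsilon B/c(E)$. Raising all entries by $\Delta$, capped at 1, then gives a point of $P$. If every round costs at most $\epsilon B/Q$, we have the first outcome. Otherwise apply Lemma 5 to an expensive round. As $x\le X$, this gives the second outcome with $\tau=\epsilon/(QL)$. □

**Algorithm 8** (CUT RELAXATION)
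`Input:` An instance and a guess $B$.
`Output:` A point of $P$ or FAILURE.

1. Put $x_e:=\min\{1,B/(mc_e)\}$.
2. Repeat $\mathcal O(\tau^{-2}\log m)$ times:
   - Apply Lemma 7. If it gives a point, return that point.
   - Put $x'_e:=x_e\exp(\tau\alpha_e/(8c_e))$.
   - Put $x_e:=\min\{1,tx'_e\}$, with the largest $t\le1$ for which $c\cdot x\le B$.
3. Return FAILURE.

Suppose that $B\ge lp$, and let $x^*$ be optimal. Consider the nonnegative divergence
$$\sum_ec_e\big(x_e^*\ln(x_e^*/x_e)-x_e^*+x_e\big).$$
It starts at no more than $B(1+\ln m)$. Passing from $x$ to $x'$ lowers it by at least
$$\tfrac\tau8\,\alpha\cdot(x^*-x)-\tfrac{\tau^2}{16}B\ \ge\ \tfrac{\tau^2}{16}B.$$
The next operation is the Bregman projection onto $\{x\le1,\ c\cdot x\le B\}$. This set contains $x^*$, so the projection does not increase the divergence. Rounding $x$ up to $\mathcal O(\ell)$ bits has negligible effect. Hence the algorithm returns a point, of cost at most $(1+\mathcal O(\epsilon))B$. We try all powers of $1+\epsilon$ for $B$ in parallel and rescale $\epsilon$.

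In the theorems below, $N$ denotes the length of the input.

**Theorem 9.** *There is a randomized parallel algorithm that, with probability at least $1/2$, finds a point of $P$ of cost at most $(1+\epsilon)\,lp$. It takes time $\epsilon^{-2}\log^{\mathcal O(1)}(N/\epsilon)$ and uses $(N/\epsilon)^{\mathcal O(1)}$ processors.* □

Jain [9] proved that the optimum lies between $lp$ and $2\,lp$.

**Corollary 10.** *For every fixed $\epsilon>0$, the cost of an optimal Steiner network can be estimated within a factor $2+\epsilon$ in $\mathcal{RNC}$.* □

## 3 A Short Random Walk in the Cut Polytope

Let $F\subseteq E$ be a set of edges already bought. Put $H=E\setminus F$ and $f_F(S)=f(S)-|F\cap\partial S|$, and let
$$P_F=\{y\in[0,1]^H\mid y(\partial S)\ge f_F(S)\text{ for all }S\}.$$
By its *constraints* we mean the bounds $0\le y_e\le1$ and the inequalities $y(\partial S)\ge r_p-|F\cap\partial S|$, where $S$ separates $p$ and $\partial S$ meets $H$. Fix $0<\rho\le 1/(nm)$, and now let $\ell=\log(nm/\rho)$. A point is *$\rho$-interior* if all constraints have slack at least $\rho$. We use exact arithmetic here and discuss precision at the end of the section.

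For a $\rho$-interior point $x$, let $\|g\|_x$ be the gauge of $P_F-x$, that is, the infimum of all $t>0$ with $x+g/t\in P_F$. It need not be symmetric. It satisfies
$$\|g\|_\infty\le\|g\|_x\le\|g\|_1/\rho.$$
Let $\xi$ denote a standard Gaussian vector. Then
$$\gamma_x(A)=\big(\mathbb E\,\|A\xi\|_x^2\big)^{1/2}$$
is a norm on the matrices $A\in\mathbb R^{H\times d}$.

Flows give a description of $P_F$ of polynomial size. For $y\in P_F$, choose for every pair $p$ a flow of value $r_p$, with capacities 1 on $F$ and $y$ on $H$. List the numbers $y_e$ and $1-y_e$, and the residual capacities of all edges in both directions for all pairs. We call this list a *slack vector* of $y$. Its entries lie in $[0,2]$.

Without the condition of nonnegativity, these lists form an affine space. A direction $u$ of this space whose $y$-part is $g$ is called a *lift* of $g$. The slack of each constraint is a sum of at most $m$ fixed coordinates of the slack vector.

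Let $s$ be a slack vector of $x$, and put $\hat s=s+\rho/m$. Choose $q\ge2$, $q=\mathcal O(\log nm)$, such that there are at most $2^q$ coordinates. With coordinatewise division and negative part, define
$$\psi(g)=\min\{\|(u/\hat s)^-\|_q\mid u\text{ a lift of }g\}.$$

**Fact 11.** *For every choice of $s$, the function $\psi$ is convex and satisfies $\frac12\|g\|_x\le\psi(g)\le2\|g\|_x$.*

*Proof.* Convexity is clear. If $x+g/t$ has a slack vector $s'$, then $u=t(s'-s)$ is a lift of $g$ with $u\ge-t\hat s$. Conversely, if $g$ has a lift $u\ge-t\hat s$, then $g$ lowers a constraint of slack $z$ by at most $t(z+\rho)\le2tz$. □

**Lemma 12.** *Let $X$ be a random point of $P_F$ whose mean $x$ is $\rho$-interior. Let $s(X)$ be a slack vector of $X$, and let $s=\mathbb E\,s(X)$. Let $Z$ be a random vector with $\mathbb E\,e^{v\cdot Z}\le e^{\sigma^2|v|^2/2}$ for all $v$. Then the columns of $\Lambda=\mathbb E[s(X)Z^T]$ are lifts of those of $\mathbb E[XZ^T]$, and every matrix $D$ satisfies*
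$$\mathbb E\,\|\Lambda D\xi/\hat s\|_q^2=\mathcal O(\sigma^2\ell^2\|D\|^2),$$
*where $\|D\|$ is the operator norm. In particular, $\gamma_x(\mathbb E[XZ^T])=\mathcal O(\sigma\ell)$.*

*Proof.* The first claim follows from $\mathbb EZ=0$. For a unit vector $v$ and $t=\sigma\sqrt{2\ln(m/\rho)}$,
$$\mathbb E[s_i(X)\,v\cdot Z]\le ts_i+2\,\mathbb E(v\cdot Z-t)^+\le ts_i+2\sigma\rho/m.$$
So row $i$ of $\Lambda$ has length $\mathcal O(\sigma\sqrt\ell\,\hat s_i)$. Each coordinate of $\Lambda D\xi/\hat s$ is therefore Gaussian with variance $\mathcal O(\sigma^2\ell\|D\|^2)$. Summing the $q$-th moments gives the displayed bound. Fact 11 gives the last claim. □

Let $\gamma_x(A)\le1$. Put $\hat\xi=\xi$ if both $\|A\xi\|_x$ and $\|-A\xi\|_x$ are at most 10, and $\hat\xi=0$ otherwise. The *step* defined by $A$ is
$$x\ \mapsto\ x+A\hat\xi/20.$$
It preserves the mean, and every constraint keeps at least half of its slack. The event $\hat\xi\ne\xi$ has probability at most $1/50$. By Cauchy–Schwarz, the symmetric matrix $\Gamma=\mathbb E[\hat\xi\xi^T]$ therefore satisfies $\Gamma\succeq I/2$.

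Let $\kappa=\kappa_0/\ell^2$, with a small constant $\kappa_0>0$. Let $\mathcal B$ be the set of symmetric $d\times d$ matrices $B$ with $0\preceq B\preceq I$ and $\operatorname{tr}B\ge\kappa d$. We call $A$ *saturated* if
$$\gamma_x(A)\le1\qquad\text{and}\qquad\gamma_x(AB)\ge\kappa/100\ \text{ for all }B\in\mathcal B.$$
So a saturated step cannot be stretched much in many directions at once.

**Lemma 13.** *Let $x$ be $\rho$-interior, and let $W\subseteq\mathbb R^H$ be a subspace of dimension $d\ge1$. In randomized time $\ell^{\mathcal O(1)}$, with $e^{\mathcal O(\ell)}$ processors, one finds a saturated $A\in\mathbb R^{H\times d}$ with range $W$. Its singular values lie in $[e^{-C\ell},e^{C\ell}]$, where the constant $C$ does not depend on $\kappa_0$.*

*Proof.* Start with $\rho/m$ times an isometry onto $W$. Then $\gamma_x(A)\le1$.

Given $A$, apply Lemma 12 with $X=x+A\hat\xi/20$ and $Z=20\Gamma^{-1}\xi$. Then $\mathbb E[XZ^T]=A$. Define $\psi$ by the resulting $s$, and consider the convex function
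$$\Phi(B)=\mathbb E\,\psi(AB\xi)^2.$$
For $q\ge2$ one has $\|u+w\|_q^2+\|u-w\|_q^2\le2\|u\|_q^2+2(q-1)\|w\|_q^2$, see [2]. Since $\|u^-\|_q$ is the distance of $u$ from the nonnegative orthant, the inequality remains true with negative parts in the first three terms. Add $\pm\Lambda D\xi$ to an optimal lift of $AB\xi$. Lemma 12 then gives
$$\Phi(B+D)+\Phi(B-D)\le2\Phi(B)+\mathcal O(\ell^3\|D\|^2).$$
So $\Phi$ has curvature constant $\mathcal O(\ell^3)$ on $\mathcal B$. The Frank–Wolfe method therefore minimizes it within an additive error $\zeta$ in $\mathcal O(\ell^3/\zeta)$ iterations, also with approximate linear minimization [8]. Each iteration needs a gradient and a spectral decomposition.

Take $\zeta=(\kappa/100)^2$, and let $B$ be the result. If $\Phi(B)>(\kappa/40)^2$, then $\Phi>(\kappa/50)^2$ on all of $\mathcal B$. In this case $A$ is saturated by Fact 11.

Otherwise $\gamma_x(AB)\le\kappa/20$, and we replace $A$ by $A((1-\kappa/20)I+B)$. This preserves $\gamma_x(A)\le1$. The sum of the logarithms of the singular values grows by at least $\frac12\operatorname{tr}B-\kappa d/10\ge\kappa d/3$. As $\gamma_x(A)\le1$ implies $\|A\|\le\sqrt m$, there are $\mathcal O(\ell/\kappa)$ replacements. Each multiplies the least singular value by at least $1-\kappa/20$. □

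The walk will freeze constraints whose slack becomes small. At any $x\in P_F$ we can list constraints of slack at most $2(m+1)\rho$ whose normals span the normals of all constraints of slack at most $2\rho$.

To do so, list first the bounds of slack at most $2\rho$. Then take a maximum flow for each pair $p$ whose connectivity is at most $r_p+2\rho$. Consider the sets that contain $s_p$, avoid $t_p$, and are left by no arc of residual capacity above $2\rho$. They form a distributive lattice. All of them have slack at most $2(m+1)\rho$, and they include all sets of slack at most $2\rho$. An edge between $S\setminus T$ and $T\setminus S$, for two such sets, has $x_e\le2\rho$, so its bound is already listed. On the other edges the incidence vector of $\partial S$ is modular in $S$. Hence it suffices to list one maximal chain, which a topological order of the strong components provides.

**Algorithm 14** (RANDOM WALK)
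`Input:` A $\rho$-interior point $x$ of $P_F$.
`Output:` A point of $P_F$.

Start with $\mathcal S:=\emptyset$, and repeat $\mathcal O(\ell^{10})$ times:

1. Add the constraints listed at $x$ to $\mathcal S$. Let $W$ be the space orthogonal to all normals in $\mathcal S$.
2. If $W\ne0$, compute a saturated $A$ with range $W$ and perform its step.

Return $x$.

Constraints of slack at most $2\rho$ do not change in a step, and all others keep half of their slack. So $x$ stays $\rho$-interior.

**Theorem 15.** *Algorithm 14 takes time $\ell^{\mathcal O(1)}$ on $e^{\mathcal O(\ell)}$ processors, and the mean of its output is its input. With probability at least $1-\rho$, there are $|H|$ linearly independent constraints of slack at most $2(m+1)\rho$ at the output.*

*Proof.* Only the last claim remains to be shown. Let the current dimension of $W$ be $d\ge1$. We prove that, with probability at least $1/2$, it falls below $(1-\kappa)d$ within $\mathcal O(\ell^7)$ steps. After $\mathcal O(\ell/\kappa)$ such events $W=0$, so the claim then follows from Chernoff's bound.

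Index the objects of the walk by time. Condition on the history up to a time, called 0, at which the dimension $d_0$ is still at least $(1-\kappa)d$. For $t\ge0$ write $A_t=A_0C_t$, with thin singular value decomposition $C_t=U\Sigma V^T$. Put
$$B_t=U\min(\Sigma,I)\,U^T,\qquad G_t=V\min(I,\Sigma^{-1})\,U^T.$$
Then $C_tG_t=B_t$ and $\|G_t\|\le1$. Once $W=0$, let all these matrices be zero.

The vector $Z=\sum_{t<T}G_t^T\Gamma_t^{-1}\xi_t$ satisfies the assumption of Lemma 12 with $\sigma^2=4T$, because each coefficient is determined before $\xi_t$ is drawn. Both $Z$ and $x_T-x_0$ are sums of martingale differences. Hence
$$\mathbb E[x_TZ^T]=\frac T{20}\,A_0\bar B,\qquad\text{where }\ \bar B=\frac1T\sum_{t<T}\mathbb E\,B_t.$$
Lemma 12 gives $\gamma_{x_0}(A_0\bar B)=\mathcal O(\ell/\sqrt T)$. This is less than $\kappa/100$ for a suitable $T=\mathcal O(\ell^6)$. As $A_0$ is saturated, $\operatorname{tr}\bar B<\kappa d$.

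By Markov's inequality, with probability at least $1-\sqrt\kappa$ some $t<T$ has $\operatorname{tr}B_t<\sqrt\kappa\,d$. Take the first such $t$. At most $3\sqrt\kappa\,d$ singular values of $C_t$ exceed $1/3$, and none exceeds $e^{2C\ell}$.

Let $D_t$ be the sum of the logarithms of the singular values of $A_t$. Suppose that the dimension at time $t$ is still at least $(1-\kappa)d$. Restricting $A_0$ to the range of $C_t$ raises its logarithmic volume by at most $C\ell\kappa d$. So, for small $\kappa_0$,
$$D_t\le D_0+C\ell\kappa d+6C\ell\sqrt\kappa\,d-(1-\kappa-3\sqrt\kappa)\,d\ln3\le D_0-d.$$

Now repeat the argument from time $t$. Since $|D_t|\le C\ell d$, such a decrease can occur at most $2C\ell$ times in succession. So the dimension falls below $(1-\kappa)d$ within $(2C\ell+1)T$ steps, except with probability $(2C\ell+1)\sqrt\kappa\le1/2$. □

*Remark.* It suffices to work with $\mathcal O(\ell)$ bits. The entries of $\hat s$, the slacks and the singular values all lie between $e^{-\mathcal O(\ell)}$ and $e^{\mathcal O(\ell)}$, and there are only $\ell^{\mathcal O(1)}$ steps. Sufficiently small additive errors $e^{-\mathcal O(\ell)}$ therefore change the constants above, and the mean of the output, negligibly. This accuracy is attained as follows.

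- The vector $s$ is estimated from $e^{\mathcal O(\ell)}$ parallel pairs of samples $\pm\xi$. Their average is a slack vector of $x$, and its $\hat s$ is correct within a factor 2.
- Computing $\psi(g)^q$ is one circulation problem with separable convex costs for each pair. Normalize $\|g\|_x=1$ by means of minimum cuts. Then only ratios $u_i/\hat s_i\ge-2$ matter, and each cost term is at most $2^q$. So piecewise linear interpolation reduces the problem to Fact 1(i).
- The values of $\Phi$ are obtained by sampling, and its gradient by finite differences.
- The matrices $\Gamma$ and $\Lambda$ occur only in the analysis.

## 4 Approximation Algorithms for the Steiner Network Problem

Call $S$ *violated* by $F$ if $f_F(S)\ge1$. Let $\nu(F)$ be the maximum number of disjoint violated sets. It is at most $n$, it does not increase as $F$ grows, and it is 0 exactly when $F$ is feasible.

Let $v\in P_F$, and let the smallest face containing $v$ have dimension $k$. For the following description, move the edges with $v_e=1$ to $F$ and delete those with $v_e=0$. Let $E^*$ be the set of remaining edges.

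By Jain's uncrossing lemma [9], the cut vectors of the tight sets have a basis that comes from a laminar family $\mathcal L$ of tight sets. Thus $|\mathcal L|=|E^*|-k$. Every member of $\mathcal L$ is violated, and so is its complement. Represent $\mathcal L\cup\{V\}$ as a tree, and then forget the root. We identify the node of a set with the vertices of that set that lie in none of its children. Each tree edge corresponds to the cut of one member of $\mathcal L$. Let $t(Y)$ be the number of ends of edges of $E^*$ in the node $Y$. Call a node *plain* if it has degree 1 or 2.

**Fact 16.** *(i) For a plain node $Y$, a signed sum of the values of the edges in $\partial Y$ is an integer. There are at least two such edges.*

*(ii) We have*
$$\sum_{Y\text{ plain}}(t(Y)-2)+\sum_{Y\text{ not plain}}t(Y)\le2(\nu(F)+k).$$

*(iii) The directions of the face lie in a space of dimension at most $k+\nu(F)$ that has a basis with entries in $\{0,\pm1,\pm2\}$.*

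*Proof.* (i) Take the cut vector of the tree edge at $Y$, or the difference of the two such vectors. It has entries $\pm1$ on $\partial Y$ and 0 elsewhere. It is nonzero by independence, and its product with $v$ is an integer. A single fractional edge cannot achieve this.

(ii) Let $j$ nodes be not plain. The tree has $|\mathcal L|+1$ nodes, so the left side equals $2(j-1+k)$. If $\mathcal L=\emptyset$, then $j=1$. Otherwise $j$ is less than the number of leaves, and the leaves are disjoint violated sets.

(iii) For $\mathcal L=\emptyset$ take the unit vectors. Otherwise take the kernel of the vectors in (i). Adding one cut vector for each node that is not plain yields the span of all cut vectors of $\mathcal L$. So the kernel has dimension at most $k+j$. Every edge occurs in at most two of the vectors in (i), so they form the incidence matrix of a signed graph. The circuits of such a matrix can be scaled to have entries in $\{0,\pm1,\pm2\}$, see [21], and they span its kernel. □

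The constraints found by the walk may be very badly conditioned, so Theorem 15 does not directly give a nearby vertex. It does give a nearby face of low dimension.

**Lemma 17.** *Suppose that $|H|$ linearly independent constraints have total slack at most $\zeta$ at $y\in P_F$. For every integer $\beta\ge2$ there is a point $v$ in a face of dimension at most $\nu(F)/(\beta-1)$ with*
$$\|v-y\|_\infty\le4m^2(2m^2)^\beta\zeta.$$

*Proof.* Let $Q$ be the matrix of the normals. Start with $v=y$. Let $k$ be the dimension of the smallest face containing $v$, and let the columns of $K$ be the basis from Fact 16(iii).

The integer matrix $QK$ has full column rank, so the product of its singular values is at least 1. Each of them is at most $2m^2$. Hence at most $(k+\nu(F))/\beta$ of them are below $(2m^2)^{-\beta}$. Let $U$ be the span of the right singular vectors of the other singular values.

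Intersect the face with $v+KU$, and let $v'$ be a vertex of the intersection with the least total slack. This slack is at most $\zeta$. So $\|Q(v'-v)\|_2\le2\zeta$, which gives $\|v'-v\|_\infty\le4m(2m^2)^\beta\zeta$. Moreover, $v'$ lies in a face of dimension at most $(k+\nu(F))/\beta$. This is less than $k$ as long as $k>\nu(F)/(\beta-1)$. So at most $m$ repetitions suffice. □

**Lemma 18.** *Let $0<\theta\le1/4$, and let $v$ lie in a face of $P_F$ of dimension $k$. Then $F'=F\cup\{e\mid v_e\ge\theta\}$ satisfies*
$$\nu(F')\le\tfrac12\nu(F)+2\theta(\nu(F)+k).$$

*Proof.* We may assume that the face is the smallest one containing $v$ and that all edges are fractional. Use the tree described above.

Call an edge *near-integral* if $v_e<\theta$ or $v_e>1-\theta$. Obtain $z$ from $v$ by rounding these edges to the nearest integer. Then $z\le2v$, and $z$ is at most the incidence vector of $F'\setminus F$.

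A plain node is *quiet* if it has at most three ends and all of them belong to near-integral edges. *Mark* the ends of near-integral edges at the nodes that are not quiet. By Fact 16(i), a plain node with two ends has no marks. A plain node with three ends has at most two. So every plain node has at most $2(t(Y)-2)$ marks. By Fact 16(ii), there are at most $4(\nu(F)+k)$ marks in total. Let $e(R)$ be the number of marks in a vertex set $R$.

We claim that every set $R$ that does not contain two disjoint sets violated by $F$ satisfies

$$f_F(R)\le z(\partial R)+\theta\,e(R). \tag{3}$$

This implies the lemma. Take $\nu(F')$ disjoint sets violated by $F'$, and suppose that $u$ of them are of this kind. By (3), each of these has at least $1/\theta$ marks, so $u\le4\theta(\nu(F)+k)$. Each of the others contains two disjoint sets violated by $F$, so $u+2(\nu(F')-u)\le\nu(F)$.

To prove (3), consider those sides of tree edges that contain a violated subset of $R$. They are pairwise intersecting subtrees, so they have a common node. Root the tree there, complementing members of $\mathcal L$ as needed. Now $f_F(R\cap S)\le0$ for all $S\in\mathcal L$. Put
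$$T(S)=z(R\cap S,\,S\setminus R)-z(R\cap S,\,V\setminus S).$$
We show by induction from the leaves that every $S\in\mathcal L\cup\{V\}$ satisfies

$$f_F(S\setminus R)-f_F(S)\le T(S)+\theta\,e(R\cap S). \tag{4}$$

For $S=V$ this is (3), as $f_F$ is symmetric.

Let $Y$ be the node of $S$. Start with $Z=S\setminus R$, and treat the children $S'$ of $S$ one by one. By skew-supermodularity, one of the following cases applies.

- $f_F(Z)+f_F(S')\le f_F(Z\cup S')+f_F(S'\setminus R)$. Call $S'$ *good* and replace $Z$ by $Z\cup S'$.
- $f_F(Z)+f_F(S')\le f_F(Z\setminus S')+f_F(S'\cap R)\le f_F(Z\setminus S')$. Call $S'$ *bad* and replace $Z$ by $Z\setminus S'$.

Let $A=R\cap Y$, let $B$ be the union of the bad children, and let $O=V\setminus S$. At the end $Z=S\setminus(A\cup B)$, and
$$f_F(S\setminus R)-f_F(S)\le I+\sum_{S'\text{ good}}\big(f_F(S'\setminus R)-f_F(S')\big),$$
where $I=f_F(Z)-f_F(S)-\sum_{S'\text{ bad}}f_F(S')$ is an integer. Since $v$ is feasible and $S$ and its children are tight,

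$$I\le v(A,Z)-v(A,O)-2v(B,O). \tag{5}$$

Comparing the coefficients of each edge shows that
$$T(S)-\sum_{S'\text{ good}}T(S')\ \ge\ z(A,Z)-z(A,O)-z(B,O).$$
By induction, (4) therefore follows from

$$I\le z(A,Z)-z(A,O)-z(B,O)+\theta\,e(A). \tag{6}$$

We check (6) in three cases.

If $Y$ is not quiet, all ends of near-integral edges in $A$ are marked. Then (6) follows from (5) and $z\le2v$.

If $Y$ is quiet and $z(B,O)=0$, then $z(A,Z)-z(A,O)$ is an integer. It differs from $v(A,Z)-v(A,O)$ by less than $3\theta<1$. As $I$ is an integer, (5) gives (6).

If $Y$ is quiet and $z(B,O)>0$, then $Y$ is not the root, and its only child is bad. Some edge $e$ between $B$ and $O$ has $v_e\ge\theta$, and hence $2v_e-z_e\ge\theta$. So $2v(B,O)\ge z(B,O)+\theta$. By Fact 16(i), no edge lies inside $Y$, so there is no edge between $A$ and $Z$. By the same fact, the signed rounding errors of the at most three edges at $Y$ sum to zero. Each is less than $\theta$ in absolute value, and hence so is every partial sum. The edges to $O$ all have the same sign. Thus $|v(A,O)-z(A,O)|<\theta$, and (5) again gives (6). □

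**Algorithm 19** (STEINER NETWORK PROBLEM)
`Input:` A feasible instance and $0<\epsilon\le1$.
`Output:` A Steiner network or FAILURE.

1. Compute $x\in P$ with $c\cdot x\le(1+\epsilon)\,lp$ by Theorem 9. Put $F:=\emptyset$ and $\rho:=(nm)^{-C'/\epsilon}$, with a large constant $C'$.
2. Repeat $\mathcal O(\epsilon^{-1}\log n)$ times:
   - Add to $F$ all edges with $x_e\ge1/(4+2\epsilon)$. If $F$ is feasible, return $F$.
   - Restrict $x$ to $E\setminus F$ and add $\rho$ to every entry.
   - Replace $x$ by the output of Algorithm 14 for $P_F$.
3. Return FAILURE.

The restriction of $x$ lies in $P_F$, and adding $\rho$ makes it $\rho$-interior. Apply Theorem 15 and Lemma 17 with $\beta=\lceil8/\epsilon\rceil+1$. For large $C'$, the output of the walk is, with probability at least $1-\rho$, within $\frac1{4+\epsilon}-\frac1{4+2\epsilon}$ of a point $v$ in a face of dimension at most $\epsilon\nu(F)/8$. The next purchase then includes all edges with $v_e\ge1/(4+\epsilon)$. By Lemma 18 it multiplies $\nu(F)$ by at most
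$$\frac12+\frac{2(1+\epsilon/8)}{4+\epsilon}\le1-\frac\epsilon{20}.$$
So the algorithm returns a feasible set with high probability.

For the cost, consider
$$c(F)+(4+2\epsilon)\sum_{e\notin F}c_ex_e.$$
A purchase does not increase this quantity, and the walk preserves its expectation. The additions of $\rho$, the numerical errors and the failure events contribute at most $\epsilon\,lp$ in total, because the costs are polynomially bounded and $lp\ge1$. Hence $\mathbb E\,c(F)\le(4+\mathcal O(\epsilon))\,lp$.

By Markov's inequality, one run returns a feasible set of cost at most $(4+\mathcal O(\epsilon))\,lp$ with probability $\Omega(\epsilon)$. We take the best of $\mathcal O(1/\epsilon)$ parallel runs and rescale $\epsilon$.

**Theorem 20.** *Let $0<\epsilon\le1$. There is a randomized parallel algorithm that, given a feasible instance of the Steiner network problem of length $N$, returns with probability at least $1/2$ a Steiner network of cost at most $(4+\epsilon)\,lp$. It takes time $(\epsilon^{-1}\log N)^{\mathcal O(1)}$ and uses $N^{\mathcal O(1/\epsilon)}$ processors.* □

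**Corollary 21.** *For every fixed $\epsilon>0$, the Steiner network problem in undirected multigraphs, with arbitrary edge-connectivity requirements and nonnegative binary costs, has an $\mathcal{RNC}$-approximation algorithm with ratio $4+\epsilon$.* □

Jain's sequential algorithm has the better ratio 2. Up to $\epsilon$, we match it for estimating the optimum (Corollary 10), but not for constructing a network, since Lemma 18 guarantees progress only for thresholds below $1/4$. We have not tried to reduce the large exponents in the time and processor bounds.

## References

1. A. Agrawal, P. Klein, and R. Ravi, When trees collide: an approximation algorithm for the generalized Steiner problem on networks, *SIAM J. Comput.* **24** (1995), 440–456.
2. K. Ball, E.A. Carlen, and E.H. Lieb, Sharp uniform convexity and smoothness inequalities for trace norms, *Invent. Math.* **115** (1994), 463–482.
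3. C. Coupette, A. Montaseri, and C. Lenzen, Model-agnostic approximation of constrained forest problems, arXiv:2407.14536 (2024).
4. M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam, Submodular maximization with nearly optimal approximation, adaptivity and query complexity, *Proc. 30th SODA* (2019).
5. A.E. Feldmann, J. Könemann, K. Pashkovich, and L. Sanità, Fast approximation algorithms for the generalized survivable network design problem, *Proc. 27th ISAAC* (2016).
6. A. Frank, Augmenting graphs to meet edge-connectivity requirements, *SIAM J. Discrete Math.* **5** (1992), 25–53.
7. M.X. Goemans, A.V. Goldberg, S. Plotkin, D.B. Shmoys, É. Tardos, and D.P. Williamson, Improved approximation algorithms for network design problems, *Proc. 5th SODA* (1994), 223–232.
8. M. Jaggi, Revisiting Frank–Wolfe: projection-free sparse convex optimization, *Proc. 30th ICML* (2013), 427–435.
9. K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, *Combinatorica* **21** (2001), 39–60.
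10. R. Kannan and H. Narayanan, Random walks on polytopes and an affine interior point method for linear programming, *Math. Oper. Res.* **37** (2012), 1–20.
11. R.M. Karp, E. Upfal, and A. Wigderson, Constructing a perfect matching is in Random NC, *Combinatorica* **6** (1986), 35–48.
12. Z.K. Koh, O. Weinstein, and S. Yingchareonthawornchai, Approximating the Held–Karp bound for metric TSP in nearly linear work and polylogarithmic depth, *Proc. 57th STOC* (2025).
13. A. Li, J. Zeng, I. Zhang, and S. Zhang, An improved Steiner tree approximation algorithm, arXiv:2612.27841 (2026).
14. J. Li and D. Panigrahi, Deterministic min-cut in poly-logarithmic max-flows, *Proc. 61st FOCS* (2020).
15. S. Lovett and R. Meka, Constructive discrepancy minimization by walking on the edges, *SIAM J. Comput.* **44** (2015), 1573–1582.
16. M. Luby, A simple parallel algorithm for the maximal independent set problem, *SIAM J. Comput.* **15** (1986), 1036–1053.
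17. M. Luby and N. Nisan, A parallel approximation algorithm for positive linear programming, *Proc. 25th STOC* (1993), 448–457.
18. K. Mulmuley, U. Vazirani, and V. Vazirani, Matching is as easy as matrix inversion, *Combinatorica* **7** (1987), 105–113.
19. H.J. Prömel and A. Steger, RNC-approximation algorithms for the Steiner problem, *Proc. 14th STACS* (1997), LNCS 1200, 559–570.
20. M. Talagrand, How much are increasing sets positively correlated?, *Combinatorica* **16** (1996), 243–258.
21. T. Zaslavsky, Signed graphs, *Discrete Appl. Math.* **4** (1982), 47–74.
22. G. Zuzic, A simple boosting framework for transshipment, *Proc. 31st ESA* (2023).
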